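# The Ranked Pair Matching Design: A Self-Controlled Method for Terminal Events with Optimal Adjustment for Frailty and Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-controlled designs remove time-constant confounding, and symmetric pair matching also removes arbitrary calendar time effects. Both cancellations rely on independently recurring events. For death, case series methods use a rare event approximation instead, which fails when deaths are concentrated among frail individuals. We introduce ranked pair matching (RPM), a case-only design for terminal events that needs no such approximation. The unmeasured frailty may have any distribution and may depend on the exposure time in any way, and the baseline hazard need not be smooth. We prove that the case series identifies both the hazard ratio and the causal risk ratio of a transient exposure. With $n$ cases, the RPM estimator of the log hazard ratio is asymptotically normal with error of order $\ln n/\sqrt n$, and no estimator has a worst-case error of smaller order. A companion test has detection boundary $\sqrt{\ln n/n}$, which cannot be improved even if the time effects are known. Under the multiplicative model, giving up the rare event assumption therefore costs exactly a logarithmic factor.

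## 1 Introduction

Studies of drug and vaccine safety can seldom measure everything that makes one person more vulnerable than another. Self-controlled designs avoid this problem by comparing periods within a person. The best known are the self-controlled case series (SCCS; Farrington 1995) and the case-crossover design (Maclure 1991). Denz et al. (2026) recently proposed symmetric pair matching (SPM), in which two exposed individuals serve as each other's controls. Their individual effects and an arbitrary common time effect then cancel from a ratio of products of event counts.

This cancellation needs events that recur independently and leave later exposure unchanged. Denz et al. name terminal and dependent events as open problems for their design. Death is the most important example. It cancels later exposures, ends observation, and removes the frailest individuals first. Extensions of the SCCS deal with the first two consequences and set the third aside by assuming that the event is rare.

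Rarity in the population is not enough. Suppose that two groups are exposed at times 0 and 1, the risk period has length 1, and the exposure has no effect. Let their death rates be the constants $u_1$ and $u_2$. For Poisson events, the cross-ratio of the two groups' counts in the periods $(1,2]$ and $(2,3]$ would estimate the rate ratio. For deaths it converges to $e^{u_2-u_1}$, which can be any positive number. Adding individuals who are not at risk makes the outcome as rare as we like and leaves the case series unchanged.

In this article we introduce ranked pair matching (RPM), which removes frailty and time effects from a series of terminal events without assuming rarity. It uses the same kind of pairs as SPM, but records the order of the two deaths in each pair. We also determine how accurate any method for this problem can be, and show that RPM attains the optimal rate for both estimation and testing.

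We first describe the setting and earlier methods. We then present the design, state its properties and discuss its limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Setting and Notation

We consider individuals who are exposed once, while alive, at a calendar time $A\in[0,t_{max}]$. The risk period is $(A,A+\tau]$, with $\tau>0$ known. Let $T>A$ be the time of death, with $T=\infty$ for those who survive to $t_{max}$. Each individual has an unmeasured frailty $U\ge0$, and

$$
\Pr(T>t\mid A=a,U=u)=e^{-u\,x_a(t)},\qquad x_a(t)=\int_a^t e^{\theta\,1\{s\le a+\tau\}}\,d\Lambda(s). \tag{1}
$$

The cumulative time effect $\Lambda$ is an unknown continuous, strictly increasing function, scaled so that $\Lambda(0)=0$ and $\Lambda(t_{max})=1$. We write $\rho=e^\theta$.

This is the multiplicative model behind SPM, stopped at the first event after exposure. The joint distribution of $(A,U)$ is unrestricted, and nothing is assumed about the time before exposure or after $T$. The model therefore also covers the first post-exposure occurrence of a recurrent outcome, whatever that event does to later events, exposures or follow-up.

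Only cases are observed. The data $O_i=(A_i,T_i)$, $i=1,\dots,n$, are independent draws from the distribution conditional on $T\le t_{max}$. We write $P$ and $E$ for this case distribution, including the latent $U$, and $\Pr$ for the population.

### 2.2 Target Estimand

Our main target is the individual-level log hazard ratio $\theta$. For its causal interpretation, let $T^0$ be the time of death had the exposure at time $A$ been prevented. We assume that $T^0$ follows (1) with $\theta=0$. The counterpart of the estimand of Denz et al. is then the causal risk ratio among the exposed,

$$
RR=\frac{\Pr(T\le A+\tau)}{\Pr(T^0\le A+\tau)} .
$$

For Poisson events the two estimands agree. For terminal events $RR$ also depends on the frailty distribution, so its identification is a separate question.

### 2.3 Existing Self-Controlled Methods

The semiparametric SCCS (Farrington and Whitaker 2006) and SPM leave the time effect unspecified within the Poisson model. Farrington et al. (2009, 2011), Kuhnert et al. (2011) and Ghebremichael-Weldeselassie et al. (2022) allow events to curtail exposure or observation, but treat non-recurrent events as rare. Whitaker et al. (2018) quantify the error of this approximation. Lee and Cheung (2024) show that heterogeneous baseline risks enlarge the error, and propose a way to reduce it. Case-crossover and case-time-control designs can be applied to death, but they restrict the exposure process (Suissa 1995; Allison and Christakis 2006).

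In econometrics, (1) is a mixed proportional hazards model. Results on information and convergence rates for single spells usually take the frailty to be independent of the covariates (Hahn 1994; Horowitz 1999; Hausman and Woutersen 2014). Abbring and van den Berg (2003) prove identification under dependence, using a second proportional hazards model for the exposure time. The idea that a sudden change in a covariate separates its effect from selection on frailty is known from this literature; see Brinch (2007) and van den Berg et al. (2020). The latter estimate hazard discontinuities by local smoothing, at nonparametric rates.

We borrow three further ideas. One sample can be placed on the rank scale of another to estimate a density ratio (Ćwik and Mielniczuk 1989). A jump in a density can be estimated by polynomial fits on its two sides (McCrary 2008). Analytic densities and mixtures can be estimated at nearly parametric rates (Golubev and Levit 1996; Kim 2014). We know of no earlier case-only estimator that is consistent under (1) with unrestricted $\Lambda$ and $(A,U)$, and of no minimax result for this model.

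## 3 The Proposed Method

### 3.1 How it Works

RPM rests on three observations.

1. The frailty distribution among survivors changes continuously. In a group exposed at time $a$, the death rate is therefore divided by exactly $e^\theta$ at $a+\tau$, apart from changes in the time effect.
2. Deaths among individuals whose risk period is already over form a clock that speeds up and slows down with $\Lambda$.
3. On this clock, what remains of selection on frailty is an analytic function, because survival under (1) is a Laplace transform. The jump can thus be estimated from a fixed share of the cases.

Fix an interval $I=[a_0,a_1]$ with $\tau\le a_0\le a_1<t_{max}-\tau$. Cases exposed in $I$ are called *index cases*. Case $j$ is a valid reference for case $i$ if $A_j+\tau\le A_i$. Define

$$
\chi_{ij}=\chi(O_i,O_j)=1\{A_j+\tau\le A_i\}\big(1\{T_j\le T_i\}-1\{T_j\le A_i+\tau\}\big),\qquad R_i=\sum_j\chi_{ij}.
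$$

Thus $|R_i|$ counts the reference deaths between the death of case $i$ and the end of that case's risk period. The sign records on which side of that end point the death occurred. The population version of $R_i/(n-1)$ is $Z_i=V_{A_i}(T_i)$, where

$$
V_a(t)=P(A+\tau\le a,\,T\le t)-P(A+\tau\le a,\,T\le a+\tau).
$$

Appendix B shows that near zero the measure $P(A\in I,\,Z\in\cdot\,)$ has a density $f$ made of two analytic pieces, $f_-$ on the left and $f_+$ on the right. They satisfy

$$
\theta=\ln\frac{f_-(0)}{f_+(0)}. \tag{2}
$$

This identity is exact for every $\Lambda$ and every distribution of $(A,U)$.

### 3.2 Weighting the Pairs

Choose a bandwidth $h>0$ and an integer $k$, and put $m=h(n-1)$. Let $\Pi_k$ be the polynomials of degree less than $k$. Fix a smooth function $\kappa$ that increases from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$, and define the taper

$$
\varphi(x)=\kappa(4k^2x)\,\kappa\big(4k^2(1-x)\big).
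$$

Let $p^*\in\Pi_k$ solve the linear system $\int\varphi\,p^*p=p(0)$ for all $p\in\Pi_k$. Put $K=\varphi p^*$, $K_+(x)=K(x)$ and $K_-(x)=K(-x)$. For any weight function $W$, write

$$
S(W)=\frac1{nh}\sum_{i:A_i\in I}W(R_i/m).
$$

The RPM estimator compares weighted counts of deaths inside and after the risk period:

$$
\hat\theta=\ln\frac{S(K_-)}{S(K_+)}. \tag{3}
$$

We set $\hat\theta=0$ if either count is not positive. For the standard error, let $\hat\sigma^2(W)$ be the sample variance of

$$
\hat\xi_j(W)=\frac1h\Big[1\{A_j\in I\}\,W(R_j/m)+\frac1m\sum_{i:A_i\in I}W'(R_i/m)\,\chi_{ij}\Big],\qquad j=1,\dots,n.
$$

The two terms reflect the roles of case $j$ as an index case and as a reference. We use $\hat\sigma=\hat\sigma\big(K_-/S(K_-)-K_+/S(K_+)\big)$.

Under $\theta=0$ the two pieces of $f$ coincide, so a test can fit one polynomial across both sides. Let $J=1_{[-1,0)}$, and let $p^\circ\in\Pi_k$ minimize $\int\varphi(|x|)\,(J-p)^2\,dx$, with minimum $\Delta$. Define

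$$
K_0(x)=\frac{\varphi(|x|)\,\big(J(x)-p^\circ(x)\big)}{\Delta},\qquad D_n=\frac{\sqrt n\,S(K_0)}{\hat\sigma(K_0)} .
$$

All of these quantities are explicit. They depend on calendar time only through the order of exposures, ends of risk periods and deaths.

### 3.3 Required Assumptions

Besides (1), we need some index cases and some references:

$$
P(A\in I)>0,\qquad P(A\le a_0-\tau)>0. \tag{4}
$$

For uniform statements we quantify this. For $M\ge2$, let $\mathcal P(M)$ be the set of models (1) such that

- **(A1)** $1/M\le\rho\le M$;
- **(A2)** $\Lambda(a+\tau)-\Lambda(a)\ge1/M$ and $1-\Lambda(a+\tau)\ge1/M$ for all $a\in I$;
- **(A3)** $P(A\in I,\,U\le M)\ge1/M$ and $P(A\le a_0-\tau,\,U\le M)\ge1/M$.

Every model satisfying (4) belongs to $\mathcal P(M)$ for some $M$. No moment or tail condition is placed on $U$. There is also no lower bound on $U$, so a single class contains both arbitrarily rare and common outcomes.

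## 4 Properties of the Method

**Theorem 1 (Identification).** *Under (1) and (4), the distribution of $(A,T)$ among cases determines $\theta$ and $RR$.*

**Theorem 2 (Estimation).** *Let $k=\lceil\ln n\rceil$. For each $M$ there is $h_0>0$ such that the following hold for every fixed $h\in(0,h_0]$.*

*(a) For a constant $C$ and all large $n$,*

$$
\sup_{\mathcal P(M)}E\min\{1,|\hat\theta-\theta|\}\le C\,\frac{\ln n}{\sqrt n}.
$$

*(b) Uniformly over $\mathcal P(M)$, $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$, and $\hat\sigma$ is of order $\ln n$ in probability.*

*(c) If $M$ is large enough, depending on $\tau$, $I$ and $t_{max}$, then for a constant $c>0$ and all large $n$,*

$$
\inf_{\tilde\theta}\,\sup_{\mathcal P(M)}E\min\{1,|\tilde\theta-\theta|\}\ge c\,\frac{\ln n}{\sqrt n},
$$

*where the infimum is over all estimators.*

**Theorem 3 (Testing).**

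*(a) Take $k$ and $h$ as in Theorem 2, and any sequence of models in $\mathcal P(M)$ with effects $\theta_n$. If $\theta_n=0$, then $D_n\to N(0,1)$ in distribution. If $|\theta_n|\sqrt{n/\ln n}\to\infty$, then $|D_n|\to\infty$ in probability.*

*(b) Fix any $\Lambda$ and any population distribution of $A$ that gives positive probability to both events in (4). There is an $M$ with the following property. If $\theta_n\sqrt{n/\ln n}\to0$, then for large $n$ the class $\mathcal P(M)$ contains two models with this $\Lambda$ and this exposure distribution, with effects $0$ and $\theta_n$, whose samples have total variation distance tending to zero.*

Both lower bounds remain true if a cohort of $n$ exposed individuals is observed, survivors included. By Theorem 3(b), no design for terminal events recovers the $n^{-1/2}$ rate of the Poisson model, whatever the exposure distribution and even if $\Lambda$ is known.

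## 5 Discussion

RPM shows that a self-controlled analysis of death does not need a rare event approximation. Arbitrary time-constant confounding, selection on frailty and an arbitrary common time effect can be removed together, using cases only. The cost relative to the parametric rate is a factor $\ln n$ for estimation and $\sqrt{\ln n}$ for detection.

The method takes the abrupt end of the risk period in (1) literally. An effect that fades gradually produces no jump, and our theorems do not cover it. Like SPM, the method assumes that the time effect is shared by all individuals. We have not treated loss to follow-up before the event, or competing causes of death with their own time trends.

Our results are asymptotic, and we have neither optimized the constants nor studied the choice of $h$ and $k$ by simulation. For $RR$ we prove identification but give no rate. The lower bound in Theorem 2(c) uses two exposure dates. If exposure times are known to have a density, our results leave a gap of $\sqrt{\ln n}$ in the rate of estimation.

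## Appendix A: Identification of $\theta$ and the Risk Ratio

*Proof of Theorem 1.* For $a<t_{max}$ and $x\ge0$, put

$$
G_a(x)=E\Big[\frac{1-e^{-Ux}}{1-e^{-Ux_a(t_{max})}}\ \Big|\ A=a\Big].
$$

The integrand is at most $\max\{1,x/x_a(t_{max})\}$. Hence $G_a$ is continuous, vanishes only at 0, and is analytic on $(0,\infty)$ with $G_a'>0$. By Bayes' rule,

$$
P(T\le t\mid A=a)=G_a(x_a(t)),\qquad \frac{\Pr(A\in da,\,T^0\le t)}{\Pr(T\le t_{max})}=G_a\big(\Lambda(t)-\Lambda(a)\big)\,P(A\in da). \tag{A.1}
$$

Suppose that a second model, marked by tildes, gives the same case distribution. Then $G_a(x_a(t))=\tilde G_a(\tilde x_a(t))$ on $[a,t_{max}]$ for $P$-almost every $a$.

By (4), we can choose such an $a$ with $a\le a_0-\tau$. For $t>a_0$, the functions $x_a$ and $\tilde x_a$ differ from $\Lambda$ and $\tilde\Lambda$ by constants. So $\tilde\Lambda=\Gamma(\Lambda)$ on $(a_0,t_{max})$, where $\Gamma$ is analytic and $\Gamma'>0$.

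Next choose such an $a$ in $I$, and put $b=a+\tau$. The functions

$$
\Gamma_0(y)=\Gamma(\Lambda(b)+y)-\Gamma(\Lambda(b)),\qquad F(y)=\tilde G_a^{-1}\big(G_a(x_a(b)+y)\big)-\tilde x_a(b)
$$

are analytic near 0. Times just after $b$ give $F(y)=\Gamma_0(y)$ for small $y>0$. Times just before $b$ give $F(\rho y)=\tilde\rho\,\Gamma_0(y)$ for small $y<0$. By analyticity,

$$
\Gamma_0(\rho y)=\tilde\rho\,\Gamma_0(y)
$$

near 0. Comparing first derivatives gives $\rho=\tilde\rho$. If $\rho=1$, then $RR=1$ in both models.

If $\rho\ne1$, the higher derivatives give $(\rho^j-\rho)\,\Gamma_0^{(j)}(0)=0$ for all $j\ge2$. Hence $\Gamma$ is affine, with some slope $c>0$.

Now take any $a$ for which the two conditional distributions agree. On a short interval of times just before $t_{max}$, we have $\tilde x_a=cx_a+c'$ for a constant $c'$. By analytic continuation, $G_a(x)=\tilde G_a(cx+c')$ whenever both arguments are positive. Both functions vanish at 0 and nowhere else, so $c'=0$.

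Since $\tilde G_a$ is injective, $\tilde x_a=cx_a$ on all of $[a,t_{max}]$. It follows that $\tilde\Lambda(t)-\tilde\Lambda(a)=c\,(\Lambda(t)-\Lambda(a))$ there. The second quantity in (A.1) is therefore the same in both models. The factor $\Pr(T\le t_{max})$ cancels from $RR$, which completes the proof. ∎

## Appendix B: Convergence of the Proposed Estimator

### B.1 Notation and Weights

In Appendices B and C, the positive constants $c$ and $C$ may change from line to line. They depend only on $M$, on $\kappa$ and, once it is fixed, on $h$. We write $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure.

We use four classical facts about polynomials (see DeVore and Lorentz 1993 for background).

- **(F1)** The orthonormal Legendre polynomials on $[0,1]$ satisfy $\sup\ell_j^2=\ell_j(0)^2=2j+1$. Hence $\sup_{[0,1]}|p|\le k\|p\|$ for $p\in\Pi_k$. The polynomial $\ell=\sum_{j<k}\ell_j(0)\ell_j$ has $\ell(0)=\|\ell\|^2=k^2$. Markov's inequality gives $\sup_{[0,1]}|p'|\le2k^2\sup_{[0,1]}|p|$.
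- **(F2)** On a fixed interval, a Lipschitz function $g$ is within $C\|g'\|/k$ of $\Pi_k$ in $L^2$. Replacing a step by a ramp of width $1/k$ shows that any unit step function is within $Ck^{-1/2}$ of $\Pi_k$.
- **(F3)** On $[-1,1]$, the distance from $J$ to $\Pi_k$ is at least $ck^{-1/2}$. Indeed, the standard Legendre polynomials satisfy $\int_0^1P_j=(P_{j-1}(0)-P_{j+1}(0))/(2j+1)$. For odd $j$, the two values at zero have opposite signs and are of order $j^{-1/2}$. The orthonormal coefficients of $J$ at odd $j$ are therefore of order $1/j$.
- **(F4)** A polynomial of degree at most $k$ that is bounded by 1 on a fixed interval is bounded by $e^{Ck}$ on any fixed complex disc. The same bound holds for its coefficients.

**Lemma 1.** *Each $W\in\{K_-,K_+,K_0\}$ is twice continuously differentiable on $\mathbb R$ and satisfies*

$$
W=0\ \text{outside}\ [-1,1],\qquad \sup|W^{(l)}|\le Ck^{2+2l}\quad(l=0,1,2). \tag{B.1}
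$$

*Moreover:*

*(i) $\int Kp=p(0)$ for $p\in\Pi_k$, and $k^2\le\|K\|^2\le2k^2$.*

*(ii) $K_0$ is odd and orthogonal to $\Pi_k$, and $ck\le\|K_0\|^2\le Ck$.*

*(iii) $\big|\int_{-1}^0K_0\,g-g(0)\big|\le Ck^{-1/2}\sup|g'|$ for Lipschitz $g$ on $[-1,0]$.*

*Proof.* The taper differs from 1 on a subset of $[0,1]$ of measure at most $1/(2k^2)$. By (F1),

$$
\int\varphi p^2\ge\tfrac12\int_0^1p^2\qquad(p\in\Pi_k). \tag{B.2}
$$

So $p^*$ exists and is unique. With $Y=\int\varphi\,(p^*)^2$, we have $Y=p^*(0)\le k\sqrt{2Y}$. Hence $\|K\|^2\le Y\le2k^2$. Also $k^2=\int K\ell\le k\|K\|$. This proves (i).

Applying (B.2) on each half of $[-1,1]$, and then (F3), gives $\Delta\ge c/k$. The normal equations give $K_0\perp\Pi_k$ and $\int K_0J=1$. Further, $\|K_0\|^2\le1/\Delta\le Ck$. For the best approximation $p$ to $J$, (F2) gives $1=\int K_0(J-p)\le Ck^{-1/2}\|K_0\|$. Since $J-1/2$ is odd and the weight is even, $K_0$ is odd. This proves (ii).

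For (iii), apply (F2) to the Lipschitz function $J\cdot(g-g(0))$ and use (ii).

Finally, on each half interval every $W$ is the taper times a polynomial whose $L^2$ norm is at most $Ck$. So (B.1) follows from (F1) and $|\varphi^{(l)}|\le Ck^{2l}$. ∎

### B.2 The Density on the Reference Clock

**Lemma 2.** *There are $r>0$ and $C$, depending only on $M$, such that the following holds in $\mathcal P(M)$. For $a\in I$, the conditional density of $Z$ given $A=a$ equals $f_{a-}$ on $(-r,0)$ and $f_{a+}$ on $(0,r)$. Both functions are analytic on the complex disc $|z|<r$, where*

$$
|f_{a\pm}|\le C,\qquad |f_{a-}-f_{a+}|\le C|\theta|,\qquad f_{a-}(0)=\rho f_{a+}(0).
$$

*The averages $f_\pm=E[1\{A\in I\}f_{A\pm}]$ are at least $1/C$ on $(-r,r)$. In particular, (2) holds.*

*Proof.* Consider a case with frailty $u$ and $X=x_A(t_{max})$. Given $(A,U)$, the variable $x_A(T)$ has density

$$
q(\zeta)=\frac{u\,e^{-u\zeta}}{1-e^{-uX}}
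$$

on $[0,X]$. If $A\le a_1$, then $X\in[1/M,M]$ by (A1) and (A2). The inequalities $1/X\le u/(1-e^{-uX})\le u+1/X$ give

$$
\begin{aligned}
|q(\zeta)|+|q'(\zeta)|&\le C&&\text{for all }u>0\text{ and }\operatorname{Re}\zeta\ge1/(2M^2),\\
q(\zeta)&\ge c&&\text{for }u\le M\text{ and }0\le\zeta\le2M.
\end{aligned} \tag{B.3}
$$

Fix $a\in I$. Put $b=a+\tau$, $w=\Lambda(b)-\Lambda(a)$ and $y=\Lambda(t)-\Lambda(b)$. As $t$ runs through $[a,t_{max}]$, the variable $y$ covers $[-1/M,1/M]$.

*The reference clock.* A reference with exposure time $A'\le a-\tau$ is past its risk period throughout $(a,t_{max}]$. So $x_{A'}(t)=x_{A'}(b)+y$, with $x_{A'}(b)\ge w\ge1/M$. Hence $V_a(t)=v_a(y)$, where $v_a(0)=0$ and

$$
v_a'(y)=E\big[1\{A'\le a-\tau\}\,q(x_{A'}(b)+y)\big].
$$

In particular, $V_a$ is continuous and strictly increasing on $[a,t_{max}]$. By (B.3) and (A3), $v_a'$ is analytic and bounded by $C$ on $|y|<1/(2M)$, and $v_a'(0)\ge c$.

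By Cauchy's estimate there is $r_0\in(0,1/(2M^3)]$, depending only on $M$, such that $|v_a'(y)-v_a'(0)|\le v_a'(0)/2$ for $|y|\le r_0$. Thus $v_a$ is injective on this disc. By Rouché's theorem, its image contains the disc $|z|<r:=cr_0/2$. The inverse $\psi_a$ is analytic there, is real and increasing on $(-r,r)$, and satisfies $|\psi_a|\le r_0$ and $c\le|\psi_a'|\le C$.

*The index case.* We have $x_a(t)=\rho w+\lambda y$, with $\lambda=\rho$ for $y<0$ and $\lambda=1$ for $y>0$. On the corresponding side of zero, $Z$ therefore has conditional density

$$
f_{a,\lambda}(z)=E\big[\lambda\,q(\rho w+\lambda\psi_a(z))\mid A=a\big]\,\psi_a'(z).
$$

For $|z|<r$ and any $\lambda\in[1/M,M]$, the argument of $q$ has real part at least $M^{-2}-Mr_0\ge1/(2M^2)$. By (B.3), $f_{a,\lambda}$ is analytic, and both it and its derivative in $\lambda$ are bounded by $C$.

Take $f_{a-}=f_{a,\rho}$ and $f_{a+}=f_{a,1}$. The bound on their difference follows from $|\rho-1|\le C|\theta|$. The identity at zero follows from $\psi_a(0)=0$. The lower bound on the averages follows from (B.3) and (A3). ∎

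### B.3 A Linear Expansion

Let $h_0=r/3$ and fix $h\le h_0$. For $W$ satisfying (B.1), define

$$
\alpha_W(O)=h^{-1}1\{A\in I\}\,W(Z/h),\qquad \beta_W(O')=E\big[h^{-2}1\{A\in I\}\,W'(Z/h)\,\chi(O,O')\mid O'\big],
$$

where $O'=(A',T')$ is an independent copy of $O$. Put $\xi_W=\alpha_W+\beta_W$ and

$$
\mu(W)=E\alpha_W=\int W(x)f(hx)\,dx .
$$

**Lemma 3.** *Under (B.1),*

$$
E\Big|S(W)-\mu(W)-\frac1n\sum_{i=1}^n\big(\xi_W(O_i)-E\xi_W\big)\Big|\le\frac{Ck^6}n .
$$

*Moreover, $E\xi_W^2\le C\|W\|^2$ and $|\xi_W|\le Ck^2$, and $\beta_W(O')=0$ whenever $T'\le A'+\tau$.*

*Proof.* Put $\hat Z_i=R_i/(n-1)$. Given $O_i$, this is a mean of $n-1$ independent terms bounded by 1, each with expectation $Z_i$. So $E(\hat Z_i-Z_i)^2\le1/(n-1)$. Taylor's formula gives

$$
S(W)=\frac1n\sum_i\alpha_W(O_i)+\frac1{n(n-1)}\sum_{i\ne j}H(O_i,O_j)+\text{remainder},
$$

where the remainder has mean absolute value at most $Ck^6/n$ and

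$$
H(O,O')=h^{-2}1\{A\in I\}\,W'(Z/h)\,\big(\chi(O,O')-Z\big).
$$

We have $E[H\mid O]=0$ and $E[H\mid O']=\beta_W(O')-E\beta_W$. After this projection is subtracted, terms belonging to different unordered pairs are uncorrelated and bounded by $Ck^4$. Their average has root mean square at most $Ck^4/n$. This proves the expansion.

Lemma 2 gives $E\alpha_W^2\le C\|W\|^2$. To bound $\beta_W$, condition also on $A=a\in I$, and call the resulting conditional expectation $\beta_a(O')$. It vanishes unless $A'+\tau\le a<T'$, which proves the last claim.

On that event put $z'=V_a(T')$, so that $\chi=1\{Z\ge z'\}-1\{z'\le0\}$. If $|z'|>h$, then $\beta_a=0$. If $0<z'\le h$, integration by parts gives

$$
\beta_a=\int_{z'}^h\frac{W'(z/h)}{h^2}f_{a+}(z)\,dz=-\frac{W(z'/h)}h f_{a+}(z')-\frac1h\int_{z'}^hW(z/h)\,f_{a+}'(z)\,dz .
$$

The case $-h\le z'\le0$ is the same, using $f_{a-}$ on $[-h,z']$. By Cauchy's estimate, $f_{a\pm}'$ is bounded on $[-h,h]$. Hence

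$$
|\beta_a(O')|\le C\,1\{A'+\tau\le a<T'\}\,\big(|W(V_a(T')/h)|+\|W\|\big).
$$

Up to an additive constant, $V_a$ is the continuous distribution function of $T'$ on the event $\{A'+\tau\le a\}$. On this event $V_a(T')$ therefore has Lebesgue density at most 1. So $E\beta_a^2\le C\|W\|^2$ and $|\beta_a|\le Ck^2$. Averaging over $a$ with Jensen's inequality completes the proof. ∎

### B.4 The Rate of Convergence

*Proof of Theorem 2(a).* By Lemma 2 and $h\le r/3$, the Taylor polynomial in $\Pi_k$ approximates $f_\pm(hx)$ on $[-1,1]$ within $C3^{-k}\le C/n$. Lemma 1(i) then gives

$$
\mu(K_\pm)=f_\pm(0)+O(k/n). \tag{B.4}
$$

Together with Lemma 3, this yields $E|S(K_\pm)-f_\pm(0)|\le Ck/\sqrt n$.

The numbers $f_\pm(0)$ are bounded below. By Markov's inequality, both statistics are at least half their targets, except with probability at most $Ck/\sqrt n$. On that range the logarithm is Lipschitz, and the claim follows from (2). ∎

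*Remark.* The bounds in Lemma 2 hold individual by individual. The hazard ratio may therefore vary between individuals within $[1/M,M]$ and depend on $(A,U)$. In that case

$$
\frac{f_-(0)}{f_+(0)}=\frac{E[\omega\rho]}{E[\omega]},\qquad \omega=1\{A\in I\}\,q(\rho w)\,\psi_A'(0)\ge0,
$$

and the same proof gives Theorem 2(a) for the logarithm of this weighted mean.

## Appendix C: Variance Estimation and Testing

All limits in this appendix are taken along an arbitrary sequence of models in $\mathcal P(M)$, which gives uniformity. Put $\sigma^2(W)=\operatorname{Var}\xi_W$.

**Lemma 4.** *Suppose that $W$ satisfies (B.1), that $\|W\|\to\infty$, that $\int_{-1}^0W^2\ge c\|W\|^2$, and that $\int_{-1}^0W(x)f_-(hx)\,dx=O(1)$. Then $\sigma(W)\asymp\|W\|$,*

$$
\frac{\sqrt n\,(S(W)-\mu(W))}{\sigma(W)}\to N(0,1),\qquad\text{and}\qquad\hat\sigma(W)-\sigma(W)=O_P(k^6/\sqrt n).
$$

*Proof.* The upper bound on $\sigma(W)$ is part of Lemma 3. For the lower bound, let $F=\{A\in I,\,Z<0\}$, so that $P(F)\ge c$. On $F$ the death occurs inside the case's own risk period, and so $\xi_W=\alpha_W$. Therefore

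$$
\sigma^2(W)\ge E[\alpha_W^21_F]-\frac{(E[\alpha_W1_F])^2}{P(F)}\ge c\|W\|^2-C .
$$

Since $|\xi_W|\le Ck^2=o(\sqrt n)$, Lindeberg's theorem and Lemma 3 give the normal limit.

In $\hat\xi_j(W)$, replacing each $R_i/m$ by $Z_i/h$ causes a mean squared error of at most $Ck^{12}/n$. After this replacement, the first term is $\alpha_W(O_j)$. Given $O_j$, the second is an average of $n-1$ independent terms bounded by $Ck^4$, with mean $\beta_W(O_j)$. Thus

$$
E\big(\hat\xi_j(W)-\xi_W(O_j)\big)^2\le Ck^{12}/n .
$$

The sample variance of the $\xi_W(O_j)$ is within $O_P(k^4/\sqrt n)$ of $\sigma^2(W)$. The triangle inequality for sample standard deviations completes the proof. ∎

*Proof of Theorem 2(b).* Let $W=K_-/f_-(0)-K_+/f_+(0)$. Lemma 1 and (B.4) verify the conditions of Lemma 4, with $\|W\|\asymp k$ and $\mu(W)=O(k/n)$. Expanding the two logarithms in (3) gives $\hat\theta-\theta=S(W)+O_P(k^2/n)$.

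Replacing $f_\pm(0)$ by $S(K_\pm)$ in $W$ changes all the $\hat\xi_j$ by at most $O_P(k^5/\sqrt n)$. Hence $\hat\sigma/\sigma(W)\to1$ in probability, and Lemma 4 gives the result. ∎

*Proof of Theorem 3(a).* By Lemma 1(ii) and (iii), Lemma 4 applies to $K_0$, and $\sigma(K_0)\asymp\sqrt k$. Put $g(x)=f_-(hx)-f_+(hx)$. Then

$$
\mu(K_0)=\int_{-1}^1K_0(x)f_+(hx)\,dx+\int_{-1}^0K_0\,g .
$$

The first integral is $O(\sqrt k/n)$, because $K_0\perp\Pi_k$. Lemma 2 gives $g(0)=(e^\theta-1)f_+(0)$ and $|g'|\le C|\theta|$ on $[-1,0]$. By Lemma 1(iii),

$$
\mu(K_0)=(e^\theta-1)f_+(0)+O\big(|\theta|k^{-1/2}+\sqrt k/n\big).
$$

If $\theta=0$, then $\sqrt n\,\mu(K_0)/\sigma(K_0)\to0$. If $|\theta_n|\sqrt{n/k}\to\infty$, its absolute value tends to infinity. Lemma 4 gives both claims. ∎

## Appendix D: Lower Bounds

### D.1 Absorbing a Change of Time Scale into the Frailty

Let $\pi_j=2^{-j-1}$, $j=0,1,\dots$, be a geometric frailty distribution. Its Laplace transform is $L(x)=1/(2-e^{-x})$. We define the Hellinger distance as the $L^2$ distance between square roots of densities.

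**Lemma 5.** *Fix $X,\gamma>0$. There are constants $B\ge\gamma+1$ and $C$ with the following property. Let $k\ge1$ and $|\varepsilon|\le e^{-Bk}$. Let $p$ be a polynomial of degree at most $k$, and let $d$ be a Lipschitz function on $[0,X]$. Suppose that $p(0)=d(0)=0$ and that $|p'|,|d'|\le e^{\gamma k}$ on $[0,X]$.*

*Then there is a probability distribution $\tilde\pi$ with $\pi_j/2\le\tilde\pi_j\le3\pi_j/2$ and Laplace transform $\tilde L$ such that the survival functions $L(x)$ and $\tilde L(x+\varepsilon d(x))$, censored at $X$, define distributions at Hellinger distance at most*

$$
C|\varepsilon|\,\big(\|d'-p'\|+e^{-k}\big).
$$

*The difference $\tilde\pi-\pi$ is linear in $p$.*

*Proof.* Substitute $y=1-e^{-x}$, which maps $[0,X]$ onto $[0,y_0]$ with $y_0<1$. The function

$$
-L'(x)\,p(x)=\frac{1-y}{(1+y)^2}\;p\big(-\ln(1-y)\big)
$$

is analytic in $|y|<1$ and vanishes at $y=0$. By (F4), it is bounded by $e^{Ck}$ on $|y|\le(1+y_0)/2$.

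Let $G$ be its Taylor polynomial in $y$ of degree $N=\lceil C_1k\rceil$. For a large enough constant $C_1$, Cauchy's estimates give

$$
|G'(x)+(L'p)'(x)|\le e^{-k}\qquad(0\le x\le X),
$$

where primes denote derivatives in $x$. Expanding the powers of $y$ gives

$$
G(x)=\sum_{j=0}^Nc_je^{-jx},\qquad \sum_jc_j=G(0)=0,\qquad \sum_j|c_j|\le e^{Ck}.
$$

For $B$ large, $\tilde\pi_j=\pi_j+\varepsilon c_j$ is therefore a probability distribution within the stated bounds, and $\tilde L=L+\varepsilon G$.

Since $|\varepsilon d'|\le e^{-1}$, the function $x+\varepsilon d(x)$ is increasing and nonnegative. On $[0,\infty)$, the first three derivatives of $L$ and $G$ are bounded by $e^{Ck}$. Taylor's formula gives, almost everywhere on $[0,X]$,

$$
\begin{aligned}
\frac{d}{dx}\big[\tilde L(x+\varepsilon d(x))-L(x)\big]
&=\varepsilon\,(L'd+G)'+O(\varepsilon^2e^{Ck})\\
&=\varepsilon\,\big(L'\,(d-p)\big)'+O(|\varepsilon|e^{-k}),
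\end{aligned}
$$

after enlarging $B$ if necessary. Because $(d-p)(0)=0$, the $L^2$ norm of this density difference is at most $C|\varepsilon|(\|d'-p'\|+e^{-k})$. The difference between the probabilities of surviving to $X$ is its integral and obeys the same bound.

Finally, $-L'$ is bounded below on $[0,X]$ and $L(X)\ge1/2$. The bound therefore carries over to the Hellinger distance. ∎

We use two standard consequences of a Hellinger bound. If two distributions are at distance $\delta$, samples of size $n$ have total variation distance at most $\sqrt n\,\delta$ (Tsybakov 2009, Chapter 2). Conditioning on an event whose probability is bounded below increases the distance by at most a constant factor, because $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ for nonzero vectors. It thus suffices to compare population distributions, and each bound holds both for cohorts and for case series.

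### D.2 Testing

*Proof of Theorem 3(b).* In the first model, $\theta=0$ and $U\sim\pi$ independently of $A$. In the second, $\rho=1+\varepsilon$ with $\varepsilon=e^{\theta_n}-1$.

Given $A=a$, use the coordinate $x=\Lambda(t)-\Lambda(a)\in[0,1]$. In the second model $x_a(t)=x+\varepsilon d(x)$, where

$$
d(x)=\min(x,w_a),\qquad w_a=\Lambda\big(\min(a+\tau,t_{max})\big)-\Lambda(a).
$$

Let $p'$ be the $L^2[0,1]$ projection of the step function $d'$ onto $\Pi_k$, and set $p(0)=0$. By (F1) and (F2), $|p'|\le k$ and $\|d'-p'\|\le Ck^{-1/2}$, uniformly in $a$.

Apply Lemma 5 with $X=\gamma=1$ and $k=\lfloor\ln n/(4B)\rfloor$. For large $n$ we have $|\varepsilon|\le n^{-1/4}\le e^{-Bk}$. Give the second model the resulting frailty distribution at each $a$; it depends continuously on $w_a$.

Censoring at $1-\Lambda(a)$ cannot increase the Hellinger distance. The two population distributions are therefore within $C|\varepsilon|k^{-1/2}=o(n^{-1/2})$ of each other. In both models $\Pr(U=1\mid A)\ge1/8$, so both belong to $\mathcal P(M)$ for a fixed $M$. ∎

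### D.3 Estimation

The additional factor $\sqrt{\ln n}$ arises because, when $\theta\ne0$, a change in the unknown time effect can hide a change in $\theta$ more effectively than frailty alone.

*Proof of Theorem 2(c).* Let $z=z(t)$ be a fixed, strictly increasing, piecewise linear function that maps $a_0-\tau$, $a_0$, $a_0+\tau$ and $t_{max}$ to $-2$, $-1$, $0$ and $1$. Half of the population is exposed at $z=-2$ (the early group) and half at $z=-1$ (the late group). We postpone the normalization of $\Lambda$, which only multiplies the frailties by a bounded factor.

*The first model.* Fix $\rho\ne1$, for example $\rho=2$. Take $d\Lambda=dz$ and $U\sim\pi$ in both groups. The coordinate $x=x_a(t)$ is then

$$
\text{early: }x=\begin{cases}\rho(z+2),&-2\le z\le-1,\\ \rho+1+z,&-1\le z\le1,\end{cases}
\qquad
\text{late: }x=\begin{cases}\rho(z+1),&-1\le z\le0,\\ \rho+z,&0\le z\le1.\end{cases}
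$$

*The perturbation.* With $\ell$ from (F1), put $Q(z)=\ell(-z)/k^2=\sum_{j<k}Q_jz^j$. Then $Q_0=1$, $|Q|\le1$ on $[-1,0]$, and $\int_{-1}^0Q^2=k^{-2}$. Define

$$
\eta(z)=\sum_{j=1}^{k-1}\frac{Q_j}{1-\rho^j}\,z^j,\qquad\text{so that}\qquad 1+\eta(z)-\eta(\rho z)=Q(z). \tag{D.1}
$$

Since $|1-\rho^j|\ge|1-\rho|$, (F4) gives $1+2|\eta|\le e^{\gamma k}$ on $[-\rho-1,1]$ for a constant $\gamma$. Let $B$ be large enough for Lemma 5 with this $\gamma$ and both $X=\rho+1$ and $X=\rho+2$. Let $0<\varepsilon\le e^{-Bk}$.

*The second model.* Put $\tilde\rho=\rho(1+\varepsilon)$ and

$$
\frac{d\tilde\Lambda}{dz}=\begin{cases}1,&z<-2,\\[2pt] \dfrac{1+\varepsilon\,\eta\big(\rho(z+2)-\rho-1\big)}{1+\varepsilon},&-2\le z<-1,\\[8pt] 1+\varepsilon\,\eta(z),&-1\le z\le1.\end{cases}
$$

For large $k$ this derivative lies in $[1/2,3/2]$. In each group, write the new cumulative hazard factor as $\tilde x=x+\varepsilon d(x)$.

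In the early group, $d'(x)=\eta(x-\rho-1)$ throughout. So $d$ is a polynomial of degree at most $k$, and Lemma 5 applies with $p=d$.

In the late group, take $p'(x)=\eta(x-\rho)$ and $p(0)=0$. After the risk period, $d'(x)=\eta(z)=p'(x)$. During the risk period,

$$
d'(x)=1+(1+\varepsilon)\,\eta(z),\qquad p'(x)=\eta(\rho z).
$$

By (D.1), $d'-p'=Q(z)+\varepsilon\eta(z)$ there. Hence $\|d'-p'\|\le C/k$.

Give each group the frailty distribution supplied by Lemma 5. The two population distributions are then within Hellinger distance $C\varepsilon/k$. Both models belong to $\mathcal P(M)$ once $M$ exceeds a constant depending on $\rho$, $\tau$, $I$ and $t_{max}$.

*Conclusion.* Take $k=\lfloor\ln n/(4B)\rfloor$ and $\varepsilon=c\,k/\sqrt n$. For large $n$ we have $\varepsilon\le n^{-1/4}\le e^{-Bk}$. If $c$ is small enough, the two samples have total variation distance at most $1/2$.

The two values of $\theta$ differ by $\ln(1+\varepsilon)$, which is of order $\ln n/\sqrt n$. Under at least one of the two models, any estimator therefore errs by at least half this difference with probability at least $1/4$. ∎
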